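\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rms}[1]{\lVert #1\rVert_{\E}}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{Hierarchical Federated Learning with Quantization:\\ A Short Proof and a Corrected Step-Size Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hierarchical federated learning (FL) saves communication by aggregating quantized updates, first at edge servers and then in the cloud. Liu, Zhang, Song and Letaief stated a convergence bound for this scheme whose error term is linear in each aggregation interval. We show that their theorem is false under its stated step-size condition, even for gradient descent on a quadratic, and that it stays false after an evident summation slip is repaired. We then give a short proof of their bound, with all of its constants, under a corrected condition. This condition admits the repaired range of step sizes up to an absolute factor. The proof uses a single second-moment estimate, which covers both the local models and the cloud model.
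\end{abstract}

\section{Introduction}
In federated learning (FL) \cite{mcmahan}, clients train a common model by exchanging updates instead of data. Communication is often the bottleneck. It can be relieved by placing edge servers between the clients and the cloud, and by quantizing each upload. The Hier-Local-QSGD algorithm of Liu, Zhang, Song and Letaief \cite{liu} does both. Their main theorem bounds the average squared gradient norm at the cloud, and they use this bound to select aggregation intervals and edge-client associations.

This paper gives a simpler proof of that bound. The theorem cannot be proved exactly as stated in \cite{liu}, because it has counterexamples. We keep its conclusion and its assumptions on the loss, the noise and the quantizers. The one change is a stronger hypothesis on the step size.

\subsection{Related Works}
For two-layer FL, local stochastic gradient descent (SGD) was analyzed in \cite{stich,zhou,wangjoshi}, and quantized uploads in \cite{fedpaq}. Hierarchical SGD without quantization was studied in \cite{demystify}. The closest work is \cite{liu}, whose proof has four lemmas and expands three second moments separately. Its step-size condition is reused in \cite{fodor}. A version for any number of layers appears in \cite{fischione}. The two-layer condition there is free of the summation slip, but Example~\ref{ex:cross} below still applies to it. We know of no earlier correction of the theorem.

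Two of our ingredients are borrowed. Combining the smoothness inequality with the polarization identity is standard, and is also how \cite{liu} proceeds. Separating a sum of stochastic gradients from its martingale noise by a triangle inequality is the device used, with a factor of $2$, in the analysis of SCAFFOLD \cite{scaffold}.

\subsection{Contributions}
\begin{itemize}
\item We prove the bound of \cite{liu}, with unchanged constants, from one estimate for weighted sums of updates. The proof needs no auxiliary model sequence and no recursion for the drift.
\item The same estimate gives a bound with a larger noise term on a wider range of step sizes.
\item Three counterexamples show why the step-size condition has to change.
\end{itemize}

Section~\ref{sec:system} describes the algorithm. Section~\ref{sec:analysis} contains the theorem, the counterexamples and the proof. Two lemmas are proved in the appendix.

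\section{System Description}\label{sec:system}
\subsection{FL Problem}
A loss $f:\mathbb{R}^d\to\mathbb{R}$, bounded below by $f^*$, is minimized by $n$ clients. Client $i$ can draw stochastic gradients $\tilde\nabla f_i(x)$. The clients are partitioned into nonempty sets $\mathcal C^1,\dots,\mathcal C^s$, one per edge server, and $m^\ell=|\mathcal C^\ell|$. The step size is $\eta>0$, the two aggregation intervals are $\tau_1$ and $\tau_2$, and $\tau=\tau_1\tau_2$.

\subsection{Training Algorithm}
Hier-Local-QSGD starts from a fixed $x_0$ and uses random quantizers $Q_1,Q_2$. Cloud round $k$ begins with the edge models $u^\ell_0=x_k$. For $t_2=0,\dots,\tau_2-1$, every client $i\in\mathcal C^\ell$ starts at $u^\ell_{t_2}$ and makes $\tau_1$ updates $y\leftarrow y-\eta\tilde\nabla f_i(y)$. Let $\delta^i_{t_2}$ be its total displacement. The edge and cloud aggregations are
\begin{equation}\label{eq:alg}
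u^\ell_{t_2+1}=u^\ell_{t_2}+\frac1{m^\ell}\sum_{i\in\mathcal C^\ell}Q_1(\delta^i_{t_2}),
\qquad
x_{k+1}=x_k+\sum_{\ell=1}^s\frac{m^\ell}{n}\,Q_2(u^\ell_{\tau_2}-x_k).
\end{equation}

\section{Convergence Analysis}\label{sec:analysis}
We work under the three assumptions of \cite{liu}.

\begin{assumption}[Smoothness]\label{as:smooth}
$\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|$ for all $x,y$, where $L>0$.
\end{assumption}
\begin{assumption}[Gradient noise]\label{as:sgd}
$\E\tilde\nabla f_i(x)=\nabla f(x)$ and $\E\|\tilde\nabla f_i(x)-\nabla f(x)\|^2\le\sigma^2$ for all $i$ and $x$.
\end{assumption}
\begin{assumption}[Quantization noise]\label{as:quant}
$\E Q_j(x)=x$ and $\E\|Q_j(x)-x\|^2\le q_j\|x\|^2$ for $j=1,2$ and all $x$.
\end{assumption}

As is implicit in \cite{liu}, every gradient evaluation and every quantization uses fresh, independent randomness.

\subsection{Convergence Analysis Challenges}
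The bound to be proved is
\begin{equation}\label{eq:main}
\frac1K\sum_{k=0}^{K-1}\E\|\nabla f(x_k)\|^2\le\frac{2(f(x_0)-f^*)}{\eta K\tau_1\tau_2}+B_1+B_2,
\end{equation}
where
\[
B_1=\frac{L^2\eta^2}{2}\Big[\frac{1+q_1}{n/s}\,\tau_1(\tau_2-1)+(\tau_1-1)\Big]\sigma^2,
\qquad
B_2=\frac{L\eta}{n}(1+q_1)(1+q_2)\sigma^2 .
\]
Theorem~1 of \cite{liu} asserts \eqref{eq:main} whenever
\begin{equation}\label{eq:G}
G_P(\eta):=1-L^2\eta^2P-L\eta(1+q_2)\Big(\tau+\frac{q_1\tau_1}{n}\Big)\ge0
\end{equation}
holds with
\[
P=P_0:=\frac{\tau_1(\tau_1-1)}2+\tau\Big(\frac{\tau_2(\tau_2-1)}2+q_1\tau_2\Big).
\]
There are two obstacles.
\begin{enumerate}
\item \emph{A summation slip.} The second term of $P_0$ comes from $\sum_{t_2<\tau_2}\sum_{t_1<\tau_1}(t_2\tau_1+q_1\tau_1)$. Evaluating this sum correctly replaces $P_0$ by
\[
P_1:=\frac{\tau_1(\tau_1-1)}2+\tau\Big(\frac{\tau_1(\tau_2-1)}2+q_1\tau_1\Big),
\]
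which is the expression found in \cite{fischione}.
\item \emph{Correlation between noise and later gradients.} The proof in \cite{liu} writes the second moment of an accumulated update as that of its true gradients plus that of its noise. Later gradients depend on earlier noise, so a cross term is missing. Bounding it by $(a+b)^2\le2a^2+2b^2$ would not recover the constants in \eqref{eq:main}.
\end{enumerate}

\subsection{Main Result and Discussions}
\begin{theorem}[Convergence of Hier-Local-QSGD]\label{thm}
Let Assumptions \ref{as:smooth}--\ref{as:quant} hold, let $K\ge1$, and put
\[
\rho_1=L^2\eta^2\sum_{t=0}^{\tau-1}\big(\sqrt t+\sqrt{q_1\tau_1}\big)^2,
\qquad
\rho_2=L\eta(1+q_2)\big(\sqrt\tau+\sqrt{q_1\tau_1/n}\big)^2 .
\]
\begin{enumerate}
\item[(a)] If $286\rho_1+26\rho_2\le1$, then \eqref{eq:main} holds.
\item[(b)] If $\rho:=\rho_1+\rho_2<1$, then \eqref{eq:main} holds with $B_1+B_2$ replaced by $(B_1+B_2)/(1-\rho)$.
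\end{enumerate}
\end{theorem}

\begin{remark}[Range of step sizes]
Let $\eta^*$ be the largest step size with $G_{P_1}(\eta^*)\ge0$. Then
\[
\rho_1\le L^2\eta^2\tau(\tau-1+2q_1\tau_1)\le4L^2\eta^2P_1,
\qquad
\rho_2\le2L\eta(1+q_2)(\tau+q_1\tau_1/n).
\]
Hence (a) covers every $\eta\le\eta^*/52$, and (b) covers every $\eta<\eta^*/2$, whatever the system parameters are. By Example~\ref{ex:cross}, the factor $52$ cannot be replaced by $1$. We do not claim that it is optimal.
\end{remark}

\begin{remark}[Consequences]
The choice $\eta=1/(L\sqrt{K\tau})$ satisfies (a) for large $K$, which gives the rate $\mathcal O(1/\sqrt{K\tau_1\tau_2})$. The design guidelines and interval formulas of \cite{liu} are derived from the right side of \eqref{eq:main}, so they are unaffected as long as the step size satisfies (a).
\end{remark}

\subsection{Examples Where the Original Condition Fails}
These examples are not used in the proof of Theorem~\ref{thm}. In all of them $L=1$, and each $\pm$ denotes an independent fair sign.

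\begin{example}[The stated theorem is false]
Take $f(x)=x^2/2$, $f^*=0$, $x_0=1$, $n=s=1$ and $\sigma=q_1=q_2=0$. Let $\tau_1=100$, $\tau_2=9$ and $\eta=10^{-3}$. Then $G_{P_0}(\eta)=1-0.03735-0.9>0$. For $K=2$, the left side of \eqref{eq:main} is $(1+0.999^{1800})/2>0.58$ and the right side is $5/9<0.56$.
\end{example}

\begin{example}[With $P_0$, no constant reduction of the step size helps]
Let $f(x)=x^2/2$ for $x\ge0$ and $f(x)=x^2/4$ for $x<0$, with $f^*=0$ and $x_0=1$. Fix $\epsilon\in(0,1)$, and take
\[
\sigma=q_2=0,\quad \tau_2=2,\quad \tau_1=n=s=q_1=N,\quad \eta=\epsilon/N,\quad Q_1(z)=(1\pm\sqrt N)z .
\]
Then $G_{P_0}(\eta)\ge1-3\epsilon-6\epsilon^2$, which is as close to $1$ as we wish.

A run of $N$ local updates multiplies a positive model by $a=(1-\epsilon/N)^N$ and a negative one by $b=(1-\epsilon/(2N))^N$. After the first edge aggregation, each edge model is $a\pm\sqrt N(1-a)$. For large $N$ these two values have opposite signs, so
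\[
\E x_1=\tfrac12a(a+b)-\tfrac12\sqrt N(1-a)(b-a).
\]
As $N\to\infty$ we have $a\to e^{-\epsilon}$ and $b\to e^{-\epsilon/2}$. Thus $\E f'(x_1)^2\ge(\E x_1)^2/4\to\infty$, while for $K=2$ the right side of \eqref{eq:main} equals $1/(4\epsilon)$.
\end{example}

\begin{example}[No other choice of $P$ helps]\label{ex:cross}
Let $P$ be any function of $\tau_1,\tau_2,q_1,n,s$, for instance $P_1$. Take $\tau_1=2$, $\tau_2=s=1$ and $q_1=n=1000$. For small $\eta$, define $q_2$ by
\[
A:=1+q_2=\frac{1-\eta^2P}{4\eta},
\]
so that $G_P(\eta)=0$. Put $A'=(1+1/n)A$.

Let $f(u,v)=\cos u+v^2/2$ and $x_0=(0,0)$. Let $\tilde\nabla f_i=\nabla f-(\xi/\eta,0)$, where $\xi=2$ with probability $1/3$ and $\xi=-1$ otherwise. Then $\sigma^2=2/\eta^2$ and $B:=B_1+B_2=1+2A'/\eta$.

Let $Q_1(z)=(z_1,\,z_2\pm\sqrt n\|z\|)$. If $2\pi/A\le|z_1|\le2\pi$, let
\[
Q_2(z)=\Big(U,\ z_2\pm\sqrt{A\|z\|^2-z_2^2-2\pi|z_1|}\Big),
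\]
where $U=2\pi\sgn z_1$ with probability $|z_1|/(2\pi)$ and $U=0$ otherwise. This output has mean $z$ and second moment $A\|z\|^2$. For all other $z$ let $Q_2(z)=z$. Assumptions \ref{as:smooth}--\ref{as:quant} hold.

Condition on $x_k=(u_k,v_k)$ with $u_k\in2\pi\mathbb Z$. The clients' displacements are independent copies of
\[
\delta=(\xi+\xi'+\eta\sin\xi,\ -\lambda v_k),\qquad \lambda=2\eta-\eta^2,
\]
where $\xi'$ is an independent copy of $\xi$. Let $z$ be the input of $Q_2$. A sum of $2000$ copies of $\xi$ is $1$ modulo $3$, so $1/n-\eta\le|z_1|\le4+\eta$. For small $\eta$ the first case of $Q_2$ therefore applies, and $u_{k+1}\in2\pi\mathbb Z$ again. Since $\E[\xi\sin\xi]>1$, we have $\E\delta_1^2\ge4+2\eta$. It follows that
\[
\E\|z\|^2\ge2\lambda^2v_k^2+(1+1/n)(4+2\eta).
\]
Also $\E|z_1|\le2/\sqrt n+\eta$. Therefore
\begin{align*}
\E v_{k+1}^2&=(1-2\lambda)v_k^2+A\,\E\|z\|^2-2\pi\E|z_1|\\
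&\ge(1-\kappa)v_k^2+4A'+2\eta A'-4\pi/\sqrt n-2\pi\eta,
\end{align*}
where $\kappa=2\lambda(1-A\lambda)=2\eta+\mathcal O(\eta^3)$. As $\eta\to0$, we have $\kappa B=4A'+\mathcal O(\eta)$ and $2\eta A'\to0.5005$, while $4\pi/\sqrt n<0.4$. For a fixed small $\eta$, taking full expectations gives
\[
\E v_{k+1}^2\ge(1-\kappa)\E v_k^2+\kappa B+\tfrac1{20}.
\]
So $\liminf_k\E\|\nabla f(x_k)\|^2\ge B+1/(20\kappa)$, and \eqref{eq:main} fails for large $K$.
\end{example}

\subsection{Proof of the Main Result}
Write $\rms X=(\E\|X\|^2)^{1/2}$. All the expectations below are finite, by induction over the updates, because $\nabla f$ grows at most linearly.

Fix a cloud round $k$ and put $g=\nabla f(x_k)$. A \emph{step} is a pair $p=(i,t)$ of a client $i$ and a time $t=t_2\tau_1+t_1$, with $0\le t_1<\tau_1$ and $0\le t_2<\tau_2$. We write $\avg$ for the average over the $n\tau$ steps. Let $y_p$ be the client's model before step $p$, let $g_p=\nabla f(y_p)$, and let $\tilde g_p=g_p+\varepsilon_p$ be the stochastic gradient drawn there.

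A \emph{block} $b$ consists of the $\tau_1$ steps with given $i$ and $t_2$. The message sent at its end has the form $-\eta(\sum_{p\in b}\tilde g_p+e_b)$, which defines the quantization error $e_b$. The local and edge displacements are then weighted sums of the $\tilde g_p$ and $e_b$, and one estimate handles them all.

\begin{lemma}[Weighted sums of updates]\label{lem:sum}
Let $c_p,c_b\ge0$ be constants such that $c_b^2\le c_p$ whenever $p\in b$. Put $c=\sum_pc_p$ and $w=\sum_pc_p^2+q_1\tau_1\sum_bc_b^2$. Then
\[
\Big\lVert\sum_pc_p\tilde g_p+\sum_bc_be_b\Big\rVert_{\E}
\le\big(\sqrt c+\sqrt{q_1\tau_1}\big)\Big(\sum_pc_p\rms{g_p}^2\Big)^{1/2}+\sigma\sqrt w .
\]
\end{lemma}

Define
\[
\Gamma^2=\avg\rms{g_p}^2,\quad
S^2=\frac L{\eta\tau}\rms{x_{k+1}-x_k}^2,\quad
D_2^2=\avg\rms{g_p-g}^2,\quad
D_1=\avg\rms{g_p-g}.
\]
Reading off the weights from \eqref{eq:alg} gives the following bounds.

\begin{lemma}[Cloud update and local drift]\label{lem:round}
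\[
S\le\sqrt{\rho_2}\,\Gamma+\sqrt{B_2},\qquad
D_2\le\sqrt{\rho_1}\,\Gamma+\sqrt{B_1},\qquad
D_1\le\sqrt{\rho_1}\,\Gamma+\sqrt{\tfrac{23}{24}B_1}.
\]
\end{lemma}

The factor $23/24$ appears because the noise in the drift grows from zero during a round, so its mean size is below its root mean square. This saving pays for the cross terms.

\begin{proof}[Proof of Theorem~\ref{thm}]
Let $\gamma=\rms g$ and $R=\frac2{\eta\tau}\E[f(x_{k+1})-f(x_k)]$. The update $x_{k+1}-x_k$ equals $-\eta\tau\avg g_p$ plus errors that have mean zero given $x_k$. By smoothness,
\[
R\le-2\avg\E\langle g,g_p\rangle+S^2 .
\]
We treat the inner product in two ways, by polarization and by the Cauchy--Schwarz inequality:
\begin{align}
R&\le-\gamma^2-\Gamma^2+D_2^2+S^2,\label{eq:I}\\
R&\le-2\gamma^2+2\gamma D_1+S^2\le-\tfrac76\gamma^2+\tfrac65D_1^2+S^2.\label{eq:II}
\end{align}
We square the bounds of Lemma~\ref{lem:round} using $(a+b)^2\le a^2/\theta+b^2/(1-\theta)$, valid for $0<\theta<1$.

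For (b), take $\theta=\rho$. The terms in $\Gamma^2$ cancel in \eqref{eq:I}, leaving
\[
R\le-\gamma^2+\frac{B_1+B_2}{1-\rho}.
\]

For (a), average \eqref{eq:I} and \eqref{eq:II}. Take $\theta=1/130$ for $D_1$ and $D_2$, and $\theta=1/13$ for $S$. Since $\frac{130}{129}\big(\frac12+\frac35\cdot\frac{23}{24}\big)=\frac{13}{12}$, we obtain
\begin{align*}
R&\le-\tfrac{13}{12}\gamma^2-\tfrac12\Gamma^2+\tfrac12D_2^2+\tfrac35D_1^2+S^2\\
&\le-\tfrac{13}{12}(\gamma^2-B_1-B_2)-\tfrac12(1-286\rho_1-26\rho_2)\Gamma^2\\
&\le-\tfrac{13}{12}(\gamma^2-B_1-B_2).
\end{align*}

The sum of $R$ over $k=0,\dots,K-1$ is at least $-2(f(x_0)-f^*)/(\eta\tau)$. Summing either bound and dividing by $K$ proves the theorem. In case (a) the first term of \eqref{eq:main} even gains a factor $12/13$.
\end{proof}

\section{Conclusions}
The convergence bound of \cite{liu} follows, with its original constants, from one second-moment estimate and two bounds on an inner product. The step-size condition given there is insufficient, both as printed and with its summation repaired. Reducing the repaired range by an absolute factor suffices. The smallest such factor is greater than $1$ and at most $52$, and we have not determined it.

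\appendix[Proofs of Key Lemmas]
List the gradient evaluations and quantizations of the round in an order in which they can be executed, with the uses of $Q_2$ last. Each error has mean zero given everything before it. So the errors are pairwise orthogonal for the inner product $\E\langle\cdot,\cdot\rangle$, and each is orthogonal to every vector determined earlier. We never assume that an error is orthogonal to a later gradient.

\medskip\noindent\textbf{Lemma~\ref{lem:sum}:}
Put $H^2=\sum_pc_p\rms{g_p}^2$ and $H_b^2=\sum_{p\in b}\rms{g_p}^2$, so that $\sum_bc_b^2H_b^2\le H^2$. By Assumption~\ref{as:quant}, the triangle inequality and the orthogonality of the $\varepsilon_p$,
\[
\rms{e_b}\le\sqrt{q_1}\,\Big\lVert\sum_{p\in b}g_p+\sum_{p\in b}\varepsilon_p\Big\rVert_{\E}\le\sqrt{q_1\tau_1}\,(H_b+\sigma).
\]
The vector in the lemma is $\sum_pc_pg_p+M$, where $M=\sum_pc_p\varepsilon_p+\sum_bc_be_b$. The first part has norm at most $\sqrt c\,H$ by the Cauchy--Schwarz inequality. For the second, orthogonality and then the Euclidean triangle inequality give
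\[
\rms M\le\Big(\sigma^2\sum_pc_p^2+q_1\tau_1\sum_bc_b^2(H_b+\sigma)^2\Big)^{1/2}\le\sqrt{q_1\tau_1}\,H+\sigma\sqrt w .
\]
Adding the two bounds proves the lemma.\hfill$\square$

\medskip\noindent\textbf{Lemma~\ref{lem:round}:}
\emph{The bound on $S$.} For a set $\mathcal C$ of clients, let $Y_{\mathcal C}$ be the sum of all their $\tilde g_p$ and $e_b$. Lemma~\ref{lem:sum}, with weights $0$ and $1$, gives $\rms{Y_{\mathcal C}}\le\sqrt{A_{\mathcal C}}+\sqrt{V_{\mathcal C}}$, where
\[
A_{\mathcal C}=\big(\sqrt{n\tau}+\sqrt{q_1\tau_1}\big)^2\sum_{i\in\mathcal C}\sum_{t<\tau}\rms{g_{(i,t)}}^2,
\qquad
V_{\mathcal C}=(1+q_1)|\mathcal C|\tau\sigma^2 .
\]
We drop the subscript when $\mathcal C$ contains all clients. Both quantities are additive in $\mathcal C$, so the Euclidean triangle inequality gives $\sum_\ell\rms{Y_{\mathcal C^\ell}}^2\le(\sqrt A+\sqrt V)^2$. By \eqref{eq:alg}, $m^\ell(u^\ell_{\tau_2}-x_k)=-\eta Y_{\mathcal C^\ell}$. The errors of $Q_2$ are orthogonal to each other and to $Y$, so
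\[
S^2\le\frac{L\eta}{n^2\tau}\Big(\rms Y^2+q_2\sum_\ell\rms{Y_{\mathcal C^\ell}}^2\Big)
\le\frac{L\eta(1+q_2)}{n^2\tau}\big(\sqrt A+\sqrt V\big)^2
=\big(\sqrt{\rho_2}\,\Gamma+\sqrt{B_2}\big)^2 .
\]

\emph{The bound on $D_2$.} Let $p=(i,t)$ with $i\in\mathcal C^\ell$ and $t=t_2\tau_1+t_1$. In $(x_k-y_p)/\eta$, the $m^\ell t_2$ finished blocks of edge $\ell$ and their steps have weight $1/m^\ell$. The $t_1$ earlier steps of client $i$'s current block have weight $1$, and all other weights are $0$. Thus
\[
c=t,\qquad w=w_p:=t_1+\frac{(1+q_1)\tau_1}{m^\ell}\,t_2 .
\]
Smoothness and Lemma~\ref{lem:sum} give
\begin{equation}\label{eq:drift}
\rms{g_p-g}\le\alpha_p+L\eta\sigma\sqrt{w_p},
\end{equation}
where $\alpha_p$ is $L\eta$ times the first term in that lemma.

For fixed $t$, the weights that any one step receives from the $n$ choices of $i$ add up to at most $1$. Hence
\[
\sum_i\alpha_{(i,t)}^2\le L^2\eta^2\big(\sqrt t+\sqrt{q_1\tau_1}\big)^2\,n\tau\,\Gamma^2,
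\]
and so $\avg\alpha_p^2\le\rho_1\Gamma^2$. The average of $1/m^\ell$ over the clients is $s/n$, so $L^2\eta^2\sigma^2\avg w_p=B_1$. Taking the root mean square of \eqref{eq:drift} over $p$ proves the bound.

\emph{The bound on $D_1$.} Average \eqref{eq:drift} over $p$. Since $\avg\alpha_p\le\sqrt{\rho_1}\,\Gamma$, it remains to show that
\[
(\avg\sqrt{w_p})^2\le\tfrac{23}{24}\avg w_p .
\]
By Jensen's inequality it suffices to prove this for one client, with the averages taken over $t$ only.

Write $w_p=\mu+z_p$, where $\mu$ is the mean. The case $\mu=0$ is trivial. The indices $t_1,t_2$ are independent and uniform, so $z_p$ is symmetric about $0$ and $|z_p|\le\mu$. A uniform variable on $\{0,\dots,r-1\}$ has variance $(r^2-1)/12$, which is at least a third of its squared mean. If $\mu_1,\mu_2$ are the means of the two terms of $w_p$, then $\avg z_p^2\ge(\mu_1^2+\mu_2^2)/3\ge\mu^2/6$. By symmetry and Jensen's inequality,
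\[
(\avg\sqrt{w_p})^2
\le\avg\Big(\frac{\sqrt{\mu+z_p}+\sqrt{\mu-z_p}}2\Big)^2
=\avg\frac{\mu+\sqrt{\mu^2-z_p^2}}2
\le\mu-\frac{\avg z_p^2}{4\mu}\le\frac{23}{24}\,\mu .
\]
This completes the proof.\hfill$\square$

\end{document}
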